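# One Recursion for Averaged SGD with Correlated Gradient Errors

Claude

*Autonomous unpublished manuscript*

(technique notes)

**Abstract.** A gradient error can tend to zero and still change the limiting covariance of averaged stochastic gradient descent (SGD). The note *SGD with Vanishing Correlated Gradient Errors* quantifies this effect in a Polyak–Ruppert central limit theorem. We give a simpler proof of that theorem, with the same hypotheses and all of its conclusions. After the iterate error is divided by the step size, the variation of the step size becomes a vanishing shift of the Hessian, and a single recursion remains. Squaring it gives a moment bound that increases with time and therefore holds by immediate induction. Summing it linearizes the average. A product of characteristic functions then identifies the limit. No Chung-type rate lemma, product of contraction factors, or Lindeberg truncation is needed.

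## 1 Introduction

Take the scalar problem of minimizing $\frac12\mathbb E(\theta-X)^2$ with $X\sim N(0,1)$, and estimate the mean of $X$ by the running average $\hat m_t$ of independent samples. SGD becomes

$$\theta_{t+1}=\theta_t-\eta_t(\theta_t-\hat m_t),\qquad \eta_t=t^{-\alpha},\quad 1/2<\alpha<1.$$

The main theorem of [1] shows that the Polyak–Ruppert (PR) average has asymptotic variance $2$, although using only the newest sample would give $1$. The substance of this statement is that $\sum_{t\le T}\theta_t$ and $\sum_{t\le T}\hat m_t$ differ by $o_p(\sqrt T)$.

What is the most direct way to see this? Divide the update by $\eta_t$. With $u_t=\theta_t/\eta_{t-1}$ and $d_t=\eta_t^{-1}-\eta_{t-1}^{-1}\to0$, it reads

$$u_{t+1}=u_t-(1-d_t)\theta_t+\hat m_t .$$

Summing this identity expresses the difference of the two sums through $u_{T+1}$ and the small terms $d_t\theta_t$. The same identity also bounds $u_t$, because $\theta_t=\eta_{t-1}u_t$ makes it a contraction with an additive input.

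The choice of variable makes the bound easy. To prove that $\theta_t$ decays at a given rate, one must show that the contraction keeps pace with a shrinking target. For $u_t$ the target grows, and it is enough to know that a convex combination of two numbers does not exceed the larger one.

This note carries out the argument in the full generality of [1, Theorem 2]. Appendix A.2 contains the whole proof and uses no other result of this note or of [1].

## 2 Related work

Iterate averaging is due to Ruppert [2] and Polyak and Juditsky [3]; Chewi [4, Section 12.3] gives a recent exposition. A standard route to the limit theorem has two stages. One first proves a decay rate for the last iterate, typically by a recursion lemma in the tradition of Chung [5]. One then inserts that rate into a summation-by-parts formula for the average. Versions of this route appear in Bach and Moulines [6], Fort [7], and Godichon-Baggioni [8]. Fort's averaging theorem allows an additional error term but requires its normalized sum to vanish, which fails for a running mean.

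The historical error model and both theorems below come from [1], which contains the only earlier proof of them that we know. That proof takes the two-stage route and ends by verifying Lindeberg's condition for a joint triangular array.

Our ingredients have precedents. Rescaling the error and absorbing the change of scale into the drift is classical for last-iterate limits, where the scale is $\sqrt{\eta_t}$; see Fabian [9]. The increments of $1/\eta_t$ act as a quadratic regularizer in the correspondence between SGD and dual averaging described by Jelassi and Defazio [10]. Summing our recursion reproduces the usual summation-by-parts formula. The Gaussian step is the textbook characteristic-function argument, applied to weighted sums of the kind treated by Hájek and Šidák [11]. What we add is the use of the scale $\eta_t$ for both stages, which removes the separate rate analysis.

### 2.1 Our Contributions

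1. **A proof of the PR theorem from one identity.** We recover [1, Theorem 2] in full, including cross-covariances, singular covariances, the whole range of exponents, and the classification of cumulative errors. The steps compare as follows.

   | Task | Proof in [1] | Proof here |
   |---|---|---|
   | Use of the objective | Cocoercivity, then a separate Taylor expansion | One averaged Hessian |
   | Moment bound | Decreasing comparison sequence, its increments, and an exponential product estimate | A convex combination stays below an increasing bound |
   | Linearization | Summation by parts, with three cases for the power sums | Sum the same identity, with no cases |
   | Gaussian limit | Joint array, covariance factorization, Lindeberg truncation | One product of characteristic functions |
   | Classification examples | Asymptotics of power sums and an oscillatory sum | Exact telescoping |

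2. **The companion convergence theorem.** For completeness, we also give a short proof of [1, Theorem 1] with its stated constants. The proof of the PR theorem in [1] reuses the proof of that result. Ours does not.

## 3 Main results

We keep the setting and theorem numbering of [1].

**Assumption 1 (Objective regularity).**

- (a) The differentiable function $F:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, where $0<\mu\le L$. Let $\theta^*$ be its minimizer.
- (b) In addition, $F\in C^2$ and $\nabla^2F$ is $L_H$-Lipschitz in operator norm. Put $H=\nabla^2F(\theta^*)$.

Fix $D>0$ and $1/2<\alpha<1$. The iterates and gradient errors are

$$\theta_{t+1}=\theta_t-\eta_t[\nabla F(\theta_t)+\xi_{t+1}+b_t],\qquad \eta_t=Dt^{-\alpha},\tag{3.1}$$

$$b_t=\sum_{s=1}^tW_{t,s}\varepsilon_s+\delta_t .\tag{3.2}$$

The matrices $W_{t,s}\in\mathbb R^{p\times q}$ are deterministic, and the random sequences are adapted to a filtration $(\mathcal F_t)_{t\ge1}$. We write $e_t=\theta_t-\theta^*$ and $\bar\theta_T=T^{-1}\sum_{t=1}^T\theta_t$. Throughout, $\mathbb E\|e_1\|^2<\infty$.

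**Theorem 1 (Convergence of the iterates; [1, Theorem 1]).** *Let Assumption 1(a) hold, together with the following conditions.*

- (i) *Almost surely, $\mathbb E[\xi_{t+1}\mid\mathcal F_t]=0$ and $\mathbb E[\|\xi_{t+1}\|^2\mid\mathcal F_t]\le\sigma^2$.*
- (ii) *For every $t$, $\mathbb E\|b_t\|^2\le B/t$.*

*Let $n=\max\{1,\lceil(DL)^{1/\alpha}\rceil,\lceil(4/(\mu D))^{1/(1-\alpha)}\rceil\}$ and $a_t=\mathbb E\|e_t\|^2$. For $t\ge n$,*

$$a_t\le a_n\exp\Big[-\frac{\mu D\,(t^{1-\alpha}-n^{1-\alpha})}{2(1-\alpha)}\Big]+\frac{4D\sigma^2}{\mu}\,t^{-\alpha}+\frac{12B}{\mu^2}\,t^{-1}.\tag{3.3}$$

*Moreover, $\theta_t\to\theta^*$ both in $L^2$ and almost surely.*

In [1], condition (ii) is phrased through the weights: the $\varepsilon_s$ are independent and centered with covariance $Q$, $\sum_s\operatorname{tr}(W_{t,s}QW_{t,s}^\top)\le B_W/t$, and $\mathbb E\|\delta_t\|^2\le B_\delta/t$. The trace sum equals $\mathbb E\|b_t-\delta_t\|^2$, so these conditions give (ii) with $B=2(B_W+B_\delta)$, the value used there.

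For the main theorem, define

$$K_{T,s}=\sum_{t=s}^TW_{t,s},\qquad B_T=\frac1{\sqrt T}\sum_{t=1}^Tb_t,\qquad \Gamma_T^{(b)}=\operatorname{Cov}(B_T).$$

**Theorem 2 (PR limit with historical errors; [1, Theorem 2]).** *Let Assumption 1(a) hold, together with the following conditions.*

- (i) *The vectors $Z_s=(\xi_s^\top,\varepsilon_s^\top)^\top$ are i.i.d. with mean zero and finite covariance*
$$\Lambda=\begin{pmatrix}S&C_0\\C_0^\top&Q\end{pmatrix},$$
*and each $Z_{t+1}$ is independent of $\mathcal F_t$.*
- (ii) *There are $B<\infty$ and $\beta>0$ such that*
$$\mathbb E\|b_t\|^2\le Bt^{-\beta}\quad(t\ge1),\qquad \frac1{\sqrt T}\sum_{t=1}^T\delta_t\xrightarrow{p}0.\tag{3.4}$$

*(a) If Assumption 1(b) holds and $\beta>\max\{1/2,\,2\alpha-1\}$, then*

$$\mathbb E\Big\|H\sqrt T(\bar\theta_T-\theta^*)+\frac1{\sqrt T}\sum_{t=1}^T(\xi_{t+1}+b_t)\Big\|\longrightarrow0.\tag{3.5}$$

*If, furthermore,*

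$$\frac1T\sum_{s=1}^TK_{T,s}QK_{T,s}^\top\to\Gamma,\qquad\frac1T\sum_{s=1}^TK_{T,s}\to K,\qquad\max_{s\le T}\frac{\|K_{T,s}\|_{\rm op}}{\sqrt T}\to0,\tag{3.6}$$

*then*

$$\boxed{\sqrt T(\bar\theta_T-\theta^*)\Rightarrow N\big(0,H^{-1}\Sigma_{\rm eff}H^{-\top}\big),\qquad\Sigma_{\rm eff}=S+\Gamma+C_0K^\top+KC_0^\top.}\tag{3.7}$$

*(b) If $\beta>1$, then $B_T\to0$ in $L^2$. Under Assumption 1(b), the limit (3.7) then holds with $\Sigma_{\rm eff}=S$, and (3.6) is not required.*

*(c) The moment bound in (3.4) allows the following behavior.*

| Exponent | $\Gamma_T^{(b)}$ as $T\to\infty$ |
|---|---|
| $\beta>1$ | Tends to zero |
| $\beta=1$ | Stays bounded, but can fail to converge |
| $0<\beta<1$ | Can tend to zero, tend to a finite nonzero limit, diverge, or oscillate boundedly |

The representation (3.5) corresponds to [1, (A.12)]. Its proof uses only that $b_t$ is adapted and obeys the moment bound, and that the $\xi_{t+1}$ are martingale differences with bounded second moments. The weights enter afterwards, to identify the limit law.

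### 3.1 Examples

Both examples take $q=p$ and $\delta_t=0$, under Assumption 1 and condition (i) of Theorem 2. In both, $\beta=1$.

**Example 1: Running mean ([1, Example 1]).** For $W_{t,s}=I/t$ we have $K_{T,s}=k_{T,s}I$, where $k_{T,s}=\sum_{t=s}^T1/t\le1+\log T$. Exchanging sums gives

$$\sum_{s=1}^Tk_{T,s}=T,\qquad\sum_{s=1}^Tk_{T,s}^2=\sum_{t,t'\le T}\frac1{\max(t,t')}=\sum_{m=1}^T\frac{2m-1}m\sim2T.$$

Hence (3.6) holds and $\Sigma_{\rm eff}=S+2Q+C_0+C_0^\top$. The problem in the introduction has $S=C_0=0$ and $Q=H=1$.

**Example 2: One persistent innovation.** For $b_t=\varepsilon_1/\sqrt t$, the first two limits in (3.6) exist and the third condition fails. Since $B_T\to2\varepsilon_1$, (3.5) gives the limit $-H^{-1}(Y+2\varepsilon_1)$, with $Y\sim N(0,S)$ independent of $\varepsilon_1$. This law need not be Gaussian, so the third condition cannot be dropped.

## A Proofs

The two proofs are independent of each other. In both, every $e_t$ lies in $L^2$, by (3.1) and $\|\nabla F(\theta_t)\|\le L\|e_t\|$. Both use convexity of the square in the form

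$$\big((1-\lambda)x+y\big)^2\le(1-\lambda)x^2+\lambda\,(y/\lambda)^2,\qquad0<\lambda\le1.\tag{A.1}$$

### A.1 Proof of Theorem 1

*Proof.* Let $t\ge n$, so that $\eta_t\le1/L$ and $\mu\eta_t\ge4/t$.

**One step.** Under Assumption 1(a), the gradient $g=\nabla F(\theta_t)$ satisfies the standard inequality $\|g\|^2+\mu L\|e_t\|^2\le(L+\mu)\langle g,e_t\rangle$ [12, Theorem 2.1.12]. Equivalently, $\|g-\frac{L+\mu}2e_t\|\le\frac{L-\mu}2\|e_t\|$. The triangle inequality then gives $\|e_t-\eta_tg\|\le(1-\mu\eta_t)\|e_t\|$. By (i) and (A.1),

$$\mathbb E\big[\|e_{t+1}\|^2\mid\mathcal F_t\big]\le(1-\mu\eta_t)\|e_t\|^2+y_t,\qquad y_t=\frac{\eta_t}{\mu}\|b_t\|^2+\sigma^2\eta_t^2.\tag{A.2}$$

**Mean square.** Let $f_t$ be the sum of the last two terms of (3.3). Condition (ii) gives $\mathbb Ey_t\le\mu\eta_tf_t/4$. Since $tf_t$ is nondecreasing, $f_{t+1}\ge(1-1/t)f_t\ge(1-\mu\eta_t/4)f_t$. Therefore

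$$a_{t+1}-f_{t+1}\le(1-\mu\eta_t/2)(a_t-f_t).$$

Iterating gives $a_t-f_t\le a_n\exp(-\frac\mu2\sum_{j=n}^{t-1}\eta_j)$. Now $\sum_{j=n}^{t-1}j^{-\alpha}\ge\int_n^tx^{-\alpha}dx$ proves (3.3).

**Almost-sure limit.** We compensate for $y_t$ in the manner of [13]. Since $\sum_t\mathbb Ey_t<\infty$, (A.2) shows that $\|e_t\|^2+\mathbb E[\sum_{s\ge t}y_s\mid\mathcal F_t]$ is a nonnegative supermartingale. It therefore converges almost surely. Its mean tends to zero, so by Fatou's lemma the limit is zero. $\square$

### A.2 Proof of Theorem 2

*Proof.* We begin with (a). Put $r=\min\{\alpha,\beta\}$. The hypotheses on $\alpha$ and $\beta$ give

$$r>1/2,\qquad\alpha-r/2<1/2.\tag{A.3}$$

**The identity.** The averaged Hessian $H_t=\int_0^1\nabla^2F(\theta^*+xe_t)\,dx$ is symmetric and satisfies

$$\nabla F(\theta_t)=H_te_t,\qquad\mu I\preceq H_t\preceq LI,\qquad\|H_t-H\|_{\rm op}\le L_H\|e_t\|.$$

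With the convention $\eta_0^{-1}=0$, set

$$u_t=\eta_{t-1}^{-1}e_t,\qquad d_t=\eta_t^{-1}-\eta_{t-1}^{-1},\qquad G_t=H_t-d_tI.$$

Then $u_1=0$ and $0\le d_t=O(t^{\alpha-1})$. Dividing (3.1) by $\eta_t$ gives

$$\boxed{u_{t+1}=u_t-G_te_t-b_t-\xi_{t+1}.}\tag{A.4}$$

**Squaring the identity.** Choose $t_0\ge2$ so that $d_t\le\mu/2$ and $\eta_{t-1}\le1/L$ for $t\ge t_0$. For such $t$, the eigenvalues of $G_t$ lie in $[\mu/2,L]$. Hence, with $\lambda_t=\mu\eta_{t-1}/2\in(0,1)$,

$$\|u_t-G_te_t\|=\|(I-\eta_{t-1}G_t)u_t\|\le(1-\lambda_t)\|u_t\|.$$

The noise $\xi_{t+1}$ is orthogonal in $L^2$ to the other terms on the right of (A.4), which are $\mathcal F_t$-measurable. By (A.1),

$$\mathbb E\|u_{t+1}\|^2\le(1-\lambda_t)\,\mathbb E\|u_t\|^2+\lambda_t\Big[\frac{Bt^{-\beta}}{\lambda_t^2}+\frac{\operatorname{tr}S}{\lambda_t}\Big].\tag{A.5}$$

The bracket is $O(t^{2\alpha-\beta}+t^\alpha)$, so it is at most $Mt^{2\alpha-r}$ for some constant $M$. Enlarge $M$ so that $\mathbb E\|u_t\|^2\le Mt^{2\alpha-r}$ at $t=t_0$. Whenever this inequality holds at $t$, the convex combination (A.5) is at most $Mt^{2\alpha-r}\le M(t+1)^{2\alpha-r}$. By induction, and since $e_t=\eta_{t-1}u_t$ for $t\ge2$,

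$$\mathbb E\|u_t\|^2=O(t^{2\alpha-r}),\qquad\mathbb E\|e_t\|^2=O(t^{-r}).\tag{A.6}$$

**Summing the identity.** Adding (A.4) over $t\le T$ gives

$$\sum_{t=1}^T(He_t+\xi_{t+1}+b_t)=-u_{T+1}+\sum_{t=1}^T(H-G_t)e_t.\tag{A.7}$$

By (A.6) and (A.3), we have $\mathbb E\|u_{T+1}\|=O(T^{\alpha-r/2})=o(\sqrt T)$ and

$$\mathbb E\|(H-G_t)e_t\|\le L_H\mathbb E\|e_t\|^2+d_t\mathbb E\|e_t\|=O(t^{-r}+t^{\alpha-r/2-1})=o(t^{-1/2}).$$

The right side of (A.7) is thus $o(\sqrt T)$ in $L^1$, which is (3.5).

**The Gaussian limit.** Insert (3.2), exchange the sums, and discard $T^{-1/2}(\xi_{T+1}-\xi_1+\sum_{t\le T}\delta_t)=o_p(1)$. Then (3.5) yields

$$\sqrt T(\bar\theta_T-\theta^*)=-H^{-1}N_T+o_p(1),\qquad N_T=\frac1{\sqrt T}\sum_{s=1}^T(\xi_s+K_{T,s}\varepsilon_s).\tag{A.8}$$

Independence and (3.6) give $\operatorname{Cov}(N_T)\to\Sigma_{\rm eff}$.

Fix $x\in\mathbb R^p$, and let $v_{T,s}$ be the orthogonal projection of $T^{-1/2}(x^\top,x^\top K_{T,s})^\top$ onto the range of $\Lambda$. Since $Z_s$ lies in that range almost surely, $x^\top N_T=\sum_sv_{T,s}^\top Z_s$. By (3.6),

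$$\max_{s\le T}\|v_{T,s}\|\to0,\qquad\sum_{s=1}^Tv_{T,s}^\top\Lambda v_{T,s}=\operatorname{Var}(x^\top N_T)\to x^\top\Sigma_{\rm eff}\,x.$$

As $\Lambda$ is positive definite on its range, the second limit also gives $\sum_s\|v_{T,s}\|^2=O(1)$.

A centered vector with covariance $\Lambda$ has characteristic function $\exp(-\frac12v^\top\Lambda v+o(\|v\|^2))$ as $v\to0$. Multiplying over $s$,

$$\mathbb Ee^{ix^\top N_T}=\exp\Big(-\frac12\sum_{s=1}^Tv_{T,s}^\top\Lambda v_{T,s}+o(1)\sum_{s=1}^T\|v_{T,s}\|^2\Big)\longrightarrow e^{-x^\top\Sigma_{\rm eff}x/2}.$$

Lévy's continuity theorem gives $N_T\Rightarrow N(0,\Sigma_{\rm eff})$, and (A.8) proves (3.7).

**Parts (b) and (c).** Lowering $\beta$ preserves (3.4), so we may replace $\beta$ by $\min\{\beta,3/2\}$. As in [1], the triangle inequality in $L^2$ gives

$$\big(\operatorname{tr}\Gamma_T^{(b)}\big)^{1/2}\le\big(\mathbb E\|B_T\|^2\big)^{1/2}\le\sqrt{B/T}\sum_{t=1}^Tt^{-\beta/2}=O\big(T^{(1-\beta)/2}\big).$$

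This is bounded for $\beta=1$ and tends to zero for $\beta>1$. In the latter case, (3.5) and the i.i.d. central limit theorem for $\xi_t$ prove (b).

For the remaining entries of the table, we adapt the one-innovation examples of [1] by prescribing their partial sums. Let $\beta\le1$, $p=q=1$, $Q=1$, and $\delta_t=0$. Take $b_t=(f(t)-f(t-1))\varepsilon_1$, where $f(0)=0$ and $f'(x)=O(x^{-\beta/2})$ on $[1,\infty)$. Then (3.4) holds, and $\Gamma_T^{(b)}=f(T)^2/T$ exactly. The admissible choices

$$f(x)=0,\qquad\sqrt x,\qquad x^{1-\beta/2},\qquad\sqrt x\,\sin(\log x)$$

give $\Gamma_T^{(b)}=0$, $1$, $T^{1-\beta}$, and $\sin^2(\log T)$, respectively. The third diverges when $\beta<1$. The fourth is bounded and has no limit, because $\log T$ tends to infinity with increments tending to zero. This proves (c). $\square$
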